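# Causal Survival Learning from Three Adoption Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of a conditional hazard ratio under staggered adoption usually begin by learning each patient's risk score. We ask when the staggering itself makes that step unnecessary. Patients are randomized to immediate, delayed or no treatment. The baseline hazard is unspecified, and the risk score is an arbitrary bounded function. Let $B$ be the ratio of the cumulative baseline hazard at the end of follow-up to its value at the delayed start. We prove that a hazard ratio $\theta<1$ can be estimated at rate $n^{-1/2}$ if and only if $B\ge 1+(1-\theta)/\theta^2$. For $\theta>1$ the condition is $B\ge\theta$. When the condition holds, a tuning-free algorithm recovers $\theta$ from three Kaplan–Meier curves. Apart from one value of $B$ for each $\theta$, we also determine the local minimax rate, which is $n^{-1/2}(\log n/\log\log n)^{(1-d)/2}$. Here $d$ is the Hausdorff dimension of an explicit set determined by $(\theta,B)$. As follow-up lengthens, $d$ climbs from zero to one along a devil's staircase.

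## 1 Introduction

Patients often begin the same therapy at different times. In transplantation the delay comes from the supply of organs, and in a wait-list trial it is assigned. *Time-Varying Causal Survival Learning* (Anonymous n.d.) gives assumptions under which such staggered adoption leads to a time-dependent Cox model with a causal interpretation. It estimates the treatment coefficient by double machine learning, which requires a good estimate of the risk score $\eta_0(x)$.

Randomization alone does not remove this requirement. High-risk patients die first, and they do so at different speeds in different arms. The population hazard ratio therefore drifts away from the conditional one (Hernán 2010). If $\eta_0$ is too complex to learn, it acts as an unobserved frailty.

A delayed cohort offers a possible remedy, because it passes through the same levels of depletion as the other cohorts on a different schedule. This raises a design question: *how long must a staggered trial run before its schedule can replace a model for the risk score?*

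We make two contributions. First, for a design with three adoption dates, we find the exact follow-up at which root-$n$ estimation becomes possible. From that point on, comparisons of the survival curves reproduce the map $y\mapsto\beta y \bmod 1$, where $\beta$ is the hazard ratio or its reciprocal, and one orbit of the map determines $\beta$. Second, we obtain matching upper and lower bounds for shorter follow-up. Part of the map is then unobserved, and the rate depends on the dimension of the set of orbits that avoid this part.

### Literature Review

Gao and Hastie (2021) study orthogonal estimation for treatment fixed at baseline. Meng and Bojinov (2026) construct an orthogonal score for staggered adoption by centering within risk sets. Both approaches rely on consistent nuisance estimates.

With an unlearnable risk score, our model is a mixed proportional hazards model. Identification in such models goes back to Elbers and Ridder (1982) and, for treatment timing, to Abbring and van den Berg (2003). Root-$n$ estimation can fail even for a Weibull baseline (Hahn 1994; Ishwaran 1996), and the nonparametric estimator of Horowitz (1999) converges more slowly. Ridder and Woutersen (2003) and Bijwaard, Ridder, and Woutersen (2013) reach root-$n$ for suitable parametric baselines. The closest result is that of Hausman and Woutersen (2014), who reach root-$n$ with a nonparametric baseline, discretely measured durations and time-varying regressors. These results give sufficient conditions. We know of no earlier necessary and sufficient follow-up condition, or of sharp rates on both sides of one.

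Several of our tools come from elsewhere. D'Haultfœuille and Février (2015) and Torgovitsky (2015) iterate quantile-matching maps to prove identification. Expansions in a real base are due to Rényi (1957) and Parry (1960). Dimension staircases for maps with holes were studied by Urbański (1986), Nilsson (2007) and Kalle et al. (2020), and Nilsson treats the type of hole that arises here. Invariant measures are the classical obstruction to solving cohomological equations (Livšic 1972). Our lower bound uses moment matching (see Cai and Low 2011) and random piecewise constant nuisance functions (Robins and Ritov 1997).

Section 2 sets up the model, and Section 3 reviews expansions in base $\beta$. Section 4 presents the estimators and main results. Section 5 works through examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Set Up

### Notation and data

We observe $n$ independent copies of $(X,A,T\wedge C,1(T\le C))$, where $X$ is a covariate vector, $A$ the adoption date, $T$ the event time and $C$ the censoring time. Follow-up ends at $\bar t$. Cohorts $j=1,2,3$ adopt at $a_1=0$, $a_2=a\in(0,\bar t)$ and $a_3=\infty$. Their potential event times are $T(a_j)$.

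**Assumption 1 (Randomization).** $T=T(A)$, the date $A$ is independent of $X$ and the potential event times, and each cohort has positive probability. The law of $X$ has no atoms.

**Assumption 2 (Censoring).** $C$ is independent of all other variables, $C\le\bar t$, and $P(C=\bar t)>0$.

The laws of $X$, $A$ and $C$ are fixed throughout.

### Distributional Assumption and Cohort Survival Curves

We use the hazard model of Anonymous (n.d.) with a constant effect. It incorporates no anticipation and invariance to history (Athey and Imbens 2022).

**Assumption 3 (Proportional hazards).** The hazard of $T(a_j)$ given $X=x$ is
$$\lambda(t)\exp\{\eta_0(x)+\tau 1(t\ge a_j)\}.$$
The function $\Lambda(t)=\int_0^t\lambda$ is normalized by $\Lambda(a)=1$, and $B:=\Lambda(\bar t)\in(1,\infty)$. The risk score is measurable, with $|\eta_0|\le\log M$ for a given $M>1$.

No smoothness is assumed of $\lambda$ or $\eta_0$. Put $\theta=e^\tau$. Let $G$ be the law of $e^{\eta_0(X)}$, and let $L(v)=\int e^{-zv}\,dG(z)$. The survival curve of cohort $j$ is
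$$S_j=L\circ H_j\circ\Lambda,\qquad H_1(u)=\theta u,\quad H_2(u)=u\wedge1+\theta(u-1)_+,\quad H_3(u)=u. \tag{1}$$
The argument of $L$ ranges over $[0,V]$, where $V=(\theta\vee1)B$. We write $b_1=0$ and $b_2=1$ for the adoption dates on the $\Lambda$ scale.

For $\theta\neq1$, define
$$\beta=e^{|\tau|},\qquad B^*(\theta)=\begin{cases}1+(1-\theta)/\theta^2,&\theta<1,\\ \theta,&\theta>1,\end{cases}\qquad s=\frac{B-1}{B^*(\theta)-1}. \tag{2}$$
The index $s$ is the follow-up after the delayed start, as a fraction of the amount that will prove necessary.

## 3 Review of Expansions in Base β

Let $\mathcal Ty=\beta y\bmod1$ on $[0,1)$. This map has an invariant probability measure with bounded density (Rényi 1957). Define
$$K=\{y\in[0,1):\mathcal T^ly<s\text{ for all }l\ge0\},\qquad d=\dim_HK.$$
If $s\ge1$, then $K=[0,1)$ and $d=1$. If $s\le1/\beta$, then $K=\{0\}$ and $d=0$.

For intermediate $s$, put
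$$s_j=\mathcal T^js,\qquad\omega_j=\lfloor\beta s_{j-1}\rfloor,\qquad N=\inf\{j\ge1:s_j\ge s\}\le\infty.$$
Set $\omega_j^+=\omega_j+1(j=N)$ for $j\le N$, and $\omega_j^+=0$ for $j>N$.

**Lemma 1 (Computing the Dimension).** *If $1/\beta<s<1$, the equation*
$$\sum_{j\ge1}\omega_j^+\gamma^{-j}=1 \tag{3}$$
*has a unique root $\gamma\in(1,\beta)$, and $d=\log\gamma/\log\beta$. For fixed $\beta$, the function $s\mapsto d$ is continuous and nondecreasing on $(0,\infty)$, with derivative zero almost everywhere.*

Results of this kind belong to the dynamical literature cited above. Appendix A gives a proof because we need its quantitative estimates.

## 4 Estimators without a Risk Model

### The Digit Estimator

Take the time at which one cohort reaches survival level $L(v)$, and read off another cohort's survival at that time. By (1), the baseline hazard cancels. Comparing cohorts 1 and 2 with cohort 3, in the expanding direction, acts on $v$ by
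$$e_1(v)=\beta v\ \text{ on }[0,V_1],\qquad e_2(v)=1+\beta(v-1)\ \text{ on }[1,V_2].$$
Here $V_1=V/\beta$, $V_2=1+(\beta-1)s$ and $e_2(V_2)\le V$. The map $e_j$ is $H_j$ if $\theta>1$ and $H_j^{-1}$ if $\theta<1$. In the coordinate $y=(v-1)/(\beta-1)$,
$$e_1:y\mapsto\beta y+1,\qquad e_2:y\mapsto\beta y\quad(0\le y\le s). \tag{4}$$
Thus $e_2$ multiplies by $\beta$, and $e_2\circ e_1^{-1}$ subtracts one. Together they implement $\mathcal T$ on $[0,s\wedge1)$. When $s\ge1$, we can therefore generate the digits of the number 1 in base $\beta$ without knowing $\beta$, $L$ or $\Lambda$.

Given right-continuous estimates $\hat S_j$, define
$$Q_{jl}(p)=\hat S_j\big(\inf\{t\in[0,\bar t]:\hat S_l(t)\le p\}\big),\qquad\inf\emptyset:=\bar t.$$

**Algorithm 1: Digit Estimator**

1. If $\hat S_1(a)<\hat S_3(a)$, declare $\tau$ positive and set $\mathsf{up}=Q_{23}$, $\mathsf{down}=Q_{31}$, $p_*=Q_{13}(\hat S_3(a))$. Otherwise declare it negative and set $\mathsf{up}=Q_{32}$, $\mathsf{down}=Q_{13}$, $p_*=Q_{31}(\hat S_3(a))$.
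2. Start with $p=p_*$, a counter $m=0$, and all digits $\hat\omega_m=0$. Repeat $n$ times:
   - If $p\ge p_*$, replace $p$ by $\mathsf{up}(p)\wedge\hat S_3(a)$ and raise $m$ by one.
   - Otherwise raise $\hat\omega_m$ by one, replace $p$ by $\mathsf{down}(p)\wedge\hat S_3(a)$, and lower $m$ by one.
3. Solve $\sum_m\hat\omega_m\hat\beta^{-m}=1$. Output $\hat\tau=\pm\log\hat\beta$ with the declared sign, or zero if there is no unique positive root.

### The Debiased Estimator

When $s<1$, almost every orbit leaves the observed region, so we need another method. At time $u=\Lambda(t)>b_j$, the log ratio of the event densities in cohorts $j$ and 3 is
$$\tau+\log|L'(H_j(u))|-\log|L'(u)|.$$
To measure how well a change in $L$ can imitate a change in $\tau$, let $\Pi_k$ be the polynomials of degree at most $k$ and put
$$I_k(\theta,B)=\min_{f\in\Pi_k}\sum_{j=1}^2\int_{b_j}^Br_j(u)^2\,du,\qquad r_j(u)=1+f(H_j(u))-f(u). \tag{5}$$
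This is positive, since $r_1$ is a polynomial with $r_1(0)=1$. Let $w_j=r_j/I_k$ at the minimizer. The normal equations give
$$\sum_j\int_{b_j}^B w_j=1,\qquad\sum_j\int_{b_j}^B w_j\,(f\circ H_j-f)=0\quad(f\in\Pi_k),\qquad\sum_j\|w_j\|_2^2=\frac1{I_k}. \tag{6}$$
We use these weights in a sample-split correction, in the manner of Chernozhukov et al. (2018). Let $k_n=\lceil4\log n/\log\log n\rceil$.

**Algorithm 2: Debiased Estimator**

1. *Fold one.* Compute three Kaplan–Meier curves from half the sample. Choose $(\tilde\theta,\tilde\Lambda,\tilde G)$ allowed by Assumption 3 to minimize, to within $1/n$, the largest uniform distance between these curves and the model curves $\tilde S_j$ in (1). Compute $w_1,w_2$ at $(\tilde\theta,\tilde B)$ with $k=k_n$.
2. *Fold two.* Compute Kaplan–Meier curves $\hat S_j$ from the other half, and put $\hat D_j=(\hat S_j-\tilde S_j)/\tilde L'(\tilde H_j\circ\tilde\Lambda)$.
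3. Set
$$\hat\theta=\tilde\theta+\sum_{j=1}^2\int_{(a_j,\bar t]}w_j(\tilde\Lambda(t))\,d\{\hat D_j(t)-\tilde\theta\hat D_3(t)\}.$$
Output $\hat\tau=\log\hat\theta$, or zero if $\hat\theta\le0$.

### Theoretical justification

**Proposition 1 (Stability of the Digit Estimator).** *Suppose (1) holds with $G$ supported in $[1/M,M]$, $\theta\ne1$ and $B\ge B^*(\theta)$. Put $\delta=\max_j\|\hat S_j-S_j\|_\infty$. There are positive constants $\delta_0,c,c'$, depending only on $(\theta,B,M)$, such that whenever $\delta\le\delta_0$ and $n$ is large, Algorithm 1 satisfies*
$$|\hat\tau-\tau|\le c'(\delta+e^{-cn}).$$

Proof: See Appendix C.

Kaplan–Meier inputs therefore give the rate $n^{-1/2}$. Since the bound is deterministic, it also covers confounded adoption.

**Corollary 1 (Product Rate).** *Let $\theta\ne1$, $B\ge B^*(\theta)$ and $C=\bar t$. Suppose that $A$ is independent of the potential event times only conditionally on $X$. On an independent sample, fit propensities $\hat\pi_j\ge\epsilon>0$ and conditional survival functions $\hat\mu_j(t,x)$. Let their $L^2$ errors be $O_p(\alpha_n)$ and, uniformly in $t$, $O_p(\rho_n)$, with $\alpha_n\rho_n\to0$. Apply Algorithm 1 to the augmented weighted curves (Robins, Rotnitzky, and Zhao 1994)*
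$$\hat S_j(t)=\frac1n\sum_i\Big[\hat\mu_j(t,X_i)+\frac{1(A_i=a_j)}{\hat\pi_j(X_i)}\{1(T_i>t)-\hat\mu_j(t,X_i)\}\Big].$$
*Then $\hat\tau-\tau=O_p(n^{-1/2}+\alpha_n\rho_n)$.*

Proof: See Appendix C.

The optimal rate varies with $(\theta,B)$, so we state the main result locally in these two numbers. Let $\mathcal P_n$ contain all models satisfying Assumptions 1–3 with
$$|\theta-\theta_0|+|B-B_0|\le n^{-1/4}.$$
The functions $\lambda$ and $\eta_0$ are otherwise free.

**Proposition 2 (Minimax Rate).** *Fix $\theta_0\ne1$ and $B_0>1$. Compute $\beta,s,d$ at these values, and put*
$$\varepsilon_n=\frac1{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{(1-d)/2}.$$

*(a) Algorithm 2 satisfies $\hat\tau-\tau=O_p(\varepsilon_n)$ uniformly over $\mathcal P_n$.*

*(b) If $s\ne1/\beta$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_n}P(|\hat\tau-\tau|\ge c\,\varepsilon_n)\ge\tfrac14.$$
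*The infimum is over all estimators, including those that use $X$. If $s=1/\beta$, the same bound holds with $\varepsilon_n/\log\log n$ in place of $\varepsilon_n$.*

*In particular, the rate $n^{-1/2}$ is attainable uniformly over $\mathcal P_n$ if and only if $B_0\ge B^*(\theta_0)$.*

Proof: See Appendix D.

Algorithm 2 does not use $\theta_0$, $B_0$ or $d$, so the same procedure attains the rate in each regime. The dimension enters through the estimate $I_k\asymp k^{d-1}$, proved in Appendix B.

## 5 Worked Examples

### Choosing the Delay

For a constant baseline hazard, $B=\bar t/a$. Table 1 gives the latest delayed start that permits root-$n$ estimation.

| Hazard ratio $\theta$ | 1/4 | 1/2 | 3/4 | 2 | 3 |
|---|---|---|---|---|---|
| Largest $a/\bar t$ | 1/13 | 1/3 | 9/13 | 1/2 | 1/3 |

*Table 1: Values of $1/B^*(\theta)$.*

If the delayed cohort starts halfway through the study, a ratio $\theta\neq1$ is root-$n$ estimable exactly when $(\sqrt5-1)/2\le\theta\le2$.

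### Steps of the Staircase

| $\theta$ | $B$ | Equation (3) | $d$ |
|---|---|---|---|
| 1/2 | $(1,2)$ | not needed | 0 |
| 1/2 | $[7/3,\,5/2]$ | $\gamma^{-1}+\gamma^{-2}=1$ | 0.694… |
| 1/2 | $[19/7,\,11/4]$ | $\gamma^{-1}+\gamma^{-2}+\gamma^{-3}=1$ | 0.879… |
| 1/2 | $[3,\infty)$ | not needed | 1 |
| 3 | 2 | $2\gamma^{-1}=1$ | $\log2/\log3$ |

*Table 2: The dimension in Proposition 2.*

In the last row, the closure of $K$ is the middle-thirds Cantor set scaled by one half.

### Larger Designs

Suppose a randomized design gives positive probability to three dates $a_1<a_2<a_3$. Restart the clock at $a_1$ and stop it at $a_3\wedge\bar t$. The curves $S_j(t)/S_j(a_1)$ again have the form (1), with $G$ replaced by the rescaled risk distribution among survivors at $a_1$. Proposition 1 then gives root-$n$ estimation whenever
$$\frac{\Lambda(a_3\wedge\bar t)-\Lambda(a_1)}{\Lambda(a_2)-\Lambda(a_1)}\ge B^*(\theta),$$
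provided the denominator is positive.

## 6 Conclusion

Three adoption dates allow root-$n$ estimation of a conditional hazard ratio without any model for the risk score, exactly when follow-up reaches $B^*(\theta)$. Shorter follow-up costs a logarithmic factor whose exponent is set by the dimension of $K$.

### Limitations and Future Work

We assume a constant treatment effect. Finitely many effect strata can be analyzed separately, but continuous effect modifiers are not covered. The results concern rates, and the constants in our proofs deteriorate as $\theta\to1$. We have not derived limiting distributions or studied finite-sample performance. At $s=1/\beta$ our bounds differ by a factor $\log\log n$. For four or more adoption dates, we give only a sufficient condition.

## References

Abbring, J. H.; and van den Berg, G. J. 2003. The nonparametric identification of treatment effects in duration models. *Econometrica*, 71: 1491–1517.

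Anonymous. n.d. Time-Varying Causal Survival Learning. Manuscript.

Athey, S.; and Imbens, G. W. 2022. Design-based analysis in difference-in-differences settings with staggered adoption. *Journal of Econometrics*, 226: 62–79.

Bijwaard, G. E.; Ridder, G.; and Woutersen, T. 2013. A simple GMM estimator for the semiparametric mixed proportional hazard model. *Journal of Econometric Methods*, 2: 1–23.

Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39: 1012–1041.

Chernozhukov, V.; et al. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21: C1–C68.

DeVore, R. A.; and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

D'Haultfœuille, X.; and Février, P. 2015. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83: 1199–1210.

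Elbers, C.; and Ridder, G. 1982. True and spurious duration dependence: The identifiability of the proportional hazard model. *Review of Economic Studies*, 49: 403–409.

Fleming, T. R.; and Harrington, D. P. 2005. *Counting Processes and Survival Analysis*. Wiley.

Gao, Z.; and Hastie, T. 2021. Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Hahn, J. 1994. The efficiency bound of the mixed proportional hazard model. *Review of Economic Studies*, 61: 607–629.

Hausman, J. A.; and Woutersen, T. 2014. Estimating a semi-parametric duration model without specifying heterogeneity. *Journal of Econometrics*, 178: 114–131.

Hernán, M. A. 2010. The hazards of hazard ratios. *Epidemiology*, 21: 13–15.

Horowitz, J. L. 1999. Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica*, 67: 1001–1028.

Ishwaran, H. 1996. Identifiability and rates of estimation for scale parameters in location mixture models. *Annals of Statistics*, 24: 1560–1571.

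Kalle, C.; Kong, D.; Langeveld, N.; and Li, W. 2020. The β-transformation with a hole at 0. *Ergodic Theory and Dynamical Systems*, 40: 2482–2514.

Livšic, A. N. 1972. Cohomology of dynamical systems. *Mathematics of the USSR-Izvestiya*, 6: 1278–1301.

Meng, X.; and Bojinov, I. 2026. Time-varying causal survival learning under staggered adoption. arXiv:2503.00730, November 2026 version.

Nilsson, J. 2007. *On Numbers Badly Approximable by q-adic Rationals*. Ph.D. thesis, Lund University.

Parry, W. 1960. On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.*, 11: 401–416.

Rényi, A. 1957. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 8: 477–493.

Ridder, G.; and Woutersen, T. 2003. The singularity of the information matrix of the mixed proportional hazard model. *Econometrica*, 71: 1579–1589.

Robins, J. M.; and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16: 285–319.

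Robins, J. M.; Rotnitzky, A.; and Zhao, L. P. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89: 846–866.

Torgovitsky, A. 2015. Identification of nonseparable models using instruments with small support. *Econometrica*, 83: 1185–1197.

Urbański, M. 1986. On Hausdorff dimension of invariant sets for expanding maps of a circle. *Ergodic Theory and Dynamical Systems*, 6: 295–309.

## Appendix A: Proof of Lemma 1

In all appendices, implied constants may depend on the fixed model parameters, but never on $m$, $k$ or $n$. In this one, $1/\beta<s<1$.

**The root.** Put $\sigma_j=\sum_{l\le j}\omega_l\beta^{-l}=s-\beta^{-j}s_j$. We have $\omega_1\ge1$ and $\sum_j\omega_j^+\ge2$. The sum $\sum_j\omega_j^+\beta^{-j}$ equals $s$ if $N=\infty$, and $s+\beta^{-N}(1-s_N)$ otherwise. In both cases it lies in $[s,1)$. Hence (3) has a unique root in $(1,\beta)$.

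**Coding.** A *letter* is a pair $\ell=(j,i)$ of integers with $j\ge1$ and $0\le i<\omega_j^+$. Its length is $|\ell|=j$. Define
$$\phi_\ell(y)=\sigma_{j-1}+\beta^{-j}(i+y).$$
The pieces $\phi_\ell[0,1)\cap[0,s)$ partition $[0,s)$, and $\phi_\ell[0,s)\subset[0,s)$. On the piece for $\ell$,
$$\mathcal T^ly=s_l-\beta^l(s-y)<s\quad(0\le l<j),\qquad\mathcal T^jy=\phi_\ell^{-1}(y). \tag{7}$$
For a word $\mathbf w$, possibly empty, let $\phi_{\mathbf w}$ be the composition of its maps and $|\mathbf w|$ the sum of its lengths.

By (3), we can draw independent letters with probabilities $\gamma^{-|\ell|}$. Let $\nu$ be the law of $\lim_r\phi_{\ell_1}\circ\cdots\circ\phi_{\ell_r}(0)$. Then
$$\nu=\sum_\ell\gamma^{-|\ell|}(\phi_\ell)_*\nu. \tag{8}$$
Distinct words of length $l$ are mutually exclusive prefixes, each of probability $\gamma^{-l}$. So there are at most $\gamma^l$ of them.

**Covering.** Let $E_m=\{y:\mathcal T^ly<s\text{ for }0\le l\le m\}$. By (7), $E_m$ is the disjoint union of the sets $\phi_\ell(E_{m-|\ell|})$ with $|\ell|\le m$, together with $[\sigma_m,s)$ if $m<N$. By induction, it is the disjoint union of the intervals
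$$J_{\mathbf w}=\phi_{\mathbf w}[\sigma_{m-|\mathbf w|},s),\qquad m-N<|\mathbf w|\le m.$$
The length of $J_{\mathbf w}$ is $\beta^{-m}s_{m-|\mathbf w|}$. Therefore
$$E_m\text{ is a union of }O(\gamma^m)\text{ intervals of length at most }\beta^{-m}. \tag{9}$$

**Mass.** The probability that $\mathbf w$ is the longest prefix of length at most $m$ is
$$\gamma^{-|\mathbf w|}\sum_{j>m-|\mathbf w|}\omega_j^+\gamma^{-j}\lesssim\gamma^{-m}.$$
On this event the random point lies in the closure of $J_{\mathbf w}$.

An interval of length $\beta^{-m}$ meets only $O(1)$ of these closures. If $N<\infty$, this holds because $s_0,\dots,s_{N-1}$ are positive, so the disjoint intervals $J_{\mathbf w}$ have length $\gtrsim\beta^{-m}$. If $N=\infty$, each $J_{\mathbf w}$ is immediately followed by the gap $\phi_{\mathbf w}[s,1)$. These gaps are disjoint and have length at least $(1-s)\beta^{-m}$. It follows that, for every interval $J$,
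$$\nu(J)\lesssim|J|^{\log\gamma/\log\beta}. \tag{10}$$
Thus $\nu$ has no atoms, $\nu(E_m)=1$ for all $m$, and $\nu(K)=1$. The covering (9) and the mass bound (10) give $d=\log\gamma/\log\beta$.

**The staircase.** Monotonicity follows from the definition of $K$. If $N<\infty$, the sequence $\omega^+$ is constant on a right neighborhood of $s$. For any $s'<1$, the values $s<s'$ with $N=\infty$ belong to the set $K$ for $s'$, which is Lebesgue null. Hence the derivative vanishes almost everywhere.

The root of (3) is continuous under coordinatewise convergence of $\omega^+$. As $s'\downarrow s\ge1/\beta$, we have $\omega^+(s')\to\omega^+(s)$. The same holds as $s'\uparrow s$ unless $s_N=s$. (If the orbit first hits zero at $j<N$, then $s'$ has digit $\omega_j-1$ and stopping index $j$, which gives the same $\omega^+$.) If $s_N=s$, the limit is the periodic repetition of $\omega_1,\dots,\omega_N$, which has the same root. Finally, $0<1/\gamma-1/\beta\le1-s$, which gives continuity at $s=1$. ∎

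## Appendix B: Key Lemma for the Information

**Lemma 2.** *Fix $\theta\ne1$ and $B>1$. For large $k$, $I_k\gtrsim k^{d-1}$. Conversely, $I_k\lesssim k^{d-1}$ if $s\ne1/\beta$, and $I_k\lesssim k^{-1}\log^2k$ if $s=1/\beta$. For a sufficiently large constant $\kappa$, the lower bound holds with the same $d$ uniformly over parameter pairs within $k^{-\kappa}$ of $(\theta,B)$.*

We use standard facts on a fixed interval (DeVore and Lorentz 1993):

- For $P\in\Pi_k$, $\|P\|_\infty\lesssim k\|P\|_2$ and $\|P'\|_\infty\lesssim k^2\|P\|_\infty$.
- The coefficients of $P$ are at most $e^{O(k)}\|P\|_\infty$. Lengthening the interval by $O(k^{-2})$ increases $\|P\|_\infty$ by a bounded factor.
- A bounded analytic function on a fixed complex neighborhood lies within $O(e^{-ck})$ of $\Pi_k$ in the $C^2$ norm.

Also, if $g$ has orthonormal Legendre coefficients $g_l$ on $[0,x]$, then
$$\int_0^xv(x-v)g'^2=\sum_ll(l+1)g_l^2,\qquad\int_0^xv^2(x-v)^2g''^2=\sum_l(l-1)l(l+1)(l+2)g_l^2. \tag{11}$$

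**Step 1: Reduction.** Define
$$R_j=f\circ e_j-f-1,\qquad\mathcal E(f)^2=\|R_1\|_{L^2[0,V_1]}^2+\|R_2\|_{L^2[1,V_2]}^2.$$
Replace $f$ by $-f$ if $\theta>1$, and substitute $v=H_j(u)$ if $\theta<1$. This shows that $I_k\asymp\min_{\Pi_k}\mathcal E(f)^2$.

For $f\in\Pi_k$, differentiating $R_1$ and iterating gives
$$f^{(i)}(v)=\sum_{l\ge1}\beta^{-il}R_1^{(i)}(\beta^{-l}v),\qquad i=1,2,\quad0\le v\le V.$$
For $i=2$, multiply the $l$th term by $v(V-v)$ and substitute $x=\beta^{-l}v$. Since $V-\beta^lx\le\beta(V_1-x)$, its squared $L^2$ norm is at most $\beta^{2-l}\int_0^{V_1}x^2(V_1-x)^2R_1''^2$. Summing the norms, and using (11) and the polynomial inequalities, we obtain
$$\|v(V-v)f''\|_{L^2[0,V]}\lesssim k^2\mathcal E(f),\qquad\|f'\|_{L^\infty[0,V]}\lesssim k^3\mathcal E(f). \tag{12}$$

**Step 2: Lower bound.** Work in the coordinate $y$ of (4), and write $F(y)=f(1+(\beta-1)y)$. On $[0,s\wedge1)$ put $R=F\circ\mathcal T-F-1$. On the branch where $\lfloor\beta y\rfloor=i$, telescoping gives
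$$R(y)=R_2(y)-\sum_{l=1}^i(R_1-R_2)(y-l/\beta).$$
All arguments lie in the required domains, because $e_2(V_2)\le V$. Hence $\|R\|_2\lesssim\mathcal E(f)$.

*Case $s\ge1$.* The integral of $R$ against Rényi's invariant density is $-1$. That density is bounded, so $\mathcal E(f)\gtrsim1$.

For the other cases we use the Sobolev inequality on intervals $J$ of length $\asymp1/k$:
$$\sup_J|R|^2\lesssim k\|R\|_{L^2(J)}^2+k^{-3}\|R''\|_{L^2(J)}^2. \tag{13}$$

*Case $s\le1/\beta$.* On $[0,s/2]$, the function $R$ involves $f$ only on a compact subset of $(0,V)$. By (12) and (13), $1=R(0)^2\lesssim k\mathcal E(f)^2$.

*Case $1/\beta<s<1$.* Now $V\ge e_2(V_2)>\beta$, so $[1,\beta]\subset(0,V)$. By (12), $\|R''\|_2\lesssim k^2\mathcal E(f)$ on each of the finitely many branches. Partition the branches into intervals of length $\asymp1/k$. Then (13) gives $\sum_J\sup_J|R|^2\lesssim k\mathcal E(f)^2$.

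Suppose a probability measure $\mu$ on $[0,s)$ satisfies $\mu(J)\le q|J|^d$ for all intervals. Then $\sum_J\mu(J)^2\lesssim qk^{-d}$ over this partition, and Cauchy–Schwarz gives
$$\int|R|\,d\mu\lesssim\sqrt q\,k^{(1-d)/2}\mathcal E(f). \tag{14}$$
For a letter $\ell$ of length $j$ and $y\in[0,s)$, (7) implies
$$F(y)-F(\phi_\ell y)-j=\sum_{l=0}^{j-1}R(\mathcal T^l\phi_\ell y).$$
Integrate against $\nu$, multiply by $\gamma^{-j}$, and sum over letters. By (8), the terms in $F$ cancel, so the left side is at most $-1$.

The map $\mathcal T^l\phi_\ell$ is affine on $[0,s)$ with slope $\beta^{l-j}$. By (10), the image of $\nu$ under it satisfies (14) with $q\lesssim\gamma^{j-l}$. Therefore
$$1\lesssim k^{(1-d)/2}\mathcal E(f)\sum_j\omega_j^+\gamma^{-j}\sum_{l<j}\gamma^{(j-l)/2}\lesssim k^{(1-d)/2}\mathcal E(f).$$

*Nearby parameters.* The constants in (12) are locally uniform. A minimizer of (5) at a nearby pair has $\mathcal E\lesssim1$, so its derivative is $O(k^3)$, also on an $O(k^{-2})$ enlargement of its interval. Evaluating the same polynomial at $(\theta,B)$ changes the objective by at most $k^{O(1)-\kappa}$. For large $\kappa$ this is $o(1/k)$.

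**Step 3: An approximation bound.** For $g\in L^2(\mathbb R)$, let
$$[g]^2=\sup_{h>0}h^{-1}\|g(\cdot+h)-g\|_2^2.$$
This seminorm is invariant under affine changes of variable. The indicator of a union of $q$ intervals has $[g]^2\le2q$. A compactly supported Lipschitz function times $\log|v-v_0|$ has $[g]<\infty$, because $\int_{\mathbb R}\log^2|1+1/t|\,dt<\infty$.

Suppose $g$ vanishes on $(x,\infty)$, with $x>0$. So does $g_h(v)=h^{-1}\int_0^hg(v+t)\,dt$. Moreover, $\|g-g_h\|_2\le[g]\sqrt h$ and $\|g_h'\|_2\le[g]/\sqrt h$. Apply the first identity in (11) to $g_h$ on $[0,V]$, with $h=\sqrt{Vx}/k$. This gives
$$\operatorname{dist}_{L^2[0,V]}(g,\Pi_k)\lesssim[g]\,x^{1/4}k^{-1/2}. \tag{15}$$
For a fixed integer $i_0$, the factor $x^{1/4}$ makes (15) summable over the dilations $g(\beta^{-i}\,\cdot)$ with $i\le i_0$.

**Step 4: Upper bound.** Since $\mathcal E$ is Lipschitz on $L^2[0,V]$, it suffices to find a function with small $\mathcal E$ that is close to $\Pi_k$. For $s\ge1$, take $f=0$.

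*Case $1/\beta\le s<1$.* Choose $m$ with $\beta^m\asymp k$. Define $f$ on $[1,\beta)$ through
$$F=-\sum_{l=0}^m1_{E_l}\quad\text{on }[0,1),$$
and extend it to $(0,\infty)$ by $f(\beta v)=f(v)+1$. Then $R_1=0$.

For $y<s$, we have $1_{E_0}(y)=1$ and $1_{E_l}(y)=1_{E_{l-1}}(\mathcal Ty)$. If $y<1/\beta$, this gives $R_2(y)=-1_{E_{m+1}}(y)$. If $1/\beta\le y<s$, the points $y$ and $y-1/\beta$ have the same image under $\mathcal T$. Hence
$$F(\beta y)=F(y-1/\beta)+1=F(y)+1,$$
and $R_2(y)=0$. So $\mathcal E(f)^2\lesssim|E_{m+1}|$.

On $(0,V]$, the function $f$ is a constant plus the sum of the dilations, over $i\le i_0$ for a fixed $i_0$, of $f1_{[1,\beta)}-1_{(0,1)}$. If $s>1/\beta$, (9) and (15) give
$$\min_{\Pi_k}\mathcal E\lesssim(\gamma/\beta)^{m/2}+k^{-1/2}\sum_{l\le m}\gamma^{l/2}\lesssim k^{(d-1)/2}.$$
If $s=1/\beta$, then $E_l=[0,\beta^{-l-1})$, and the same calculation gives $k^{-1/2}\log k$.

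*Case $s<1/\beta$.* Here $e_2(V_2)<\beta$. Choose $x<1$ with $e_2(V_2)<\beta x$. Let $\chi$ be a Lipschitz function supported in $(x,\beta x)$ and equal to one on $[1,e_2(V_2)]$. Put
$$g(v)=\chi(v)\log_\beta\frac{|v-1|}v,\qquad f(v)=\log_\beta v+\sum_{i\in\mathbb Z}g(\beta^{-i}v).$$
Then $f(\beta v)=f(v)+1$, and $f(v)=\log_\beta(v-1)$ on $(1,e_2(V_2)]$. Thus $\mathcal E(f)=0$. By (15), $f$ lies within $O(k^{-1/2})$ of $\Pi_k$. ∎

## Appendix C: Proof of Proposition 1

The function $L$ is bi-Lipschitz on $[0,V]$. Since $S_1(a)=L(\theta)$ and $S_3(a)=L(1)$, the declared sign is correct for small $\delta$.

**One comparison.** Suppose $p=S_l(t_0)+O(\delta)$, and let $t$ be the infimum in the definition of $Q_{jl}(p)$. Either $t=0$, or continuity of $S_l$ gives $S_l(t)\ge p-\delta$. Either $t=\bar t$, or right-continuity of $\hat S_l$ gives $S_l(t)\le p+\delta$. In every case $S_l(t)=S_l(t_0)+O(\delta)$, so $\Lambda(t)=\Lambda(t_0)+O(\delta)$. The output $\hat S_j(t)$ is within $\delta$ of $L(H_j(\Lambda(t)))$.

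**The orbit.** Each iterate $p_i$ is therefore within $\delta$ of $L(v_i)$ for some $v_i\in[1,V]$. Taking the minimum with $\hat S_3(a)$ corresponds to taking the maximum of $v_i$ with one. Put $y_i=(v_i-1)/(\beta-1)\ge0$, so that $y_0=1+O(\delta)$. Because $s\ge1$, the preceding paragraph and (4) give, uniformly in $i$,
$$\begin{aligned}\text{at an up step:}&\quad y_i\le1+O(\delta),&&y_{i+1}=\beta y_i+O(\delta);\\ \text{at a down step:}&\quad y_i\ge1-O(\delta),&&y_{i+1}=(y_i-1)/\beta+O(\delta).\end{aligned}$$
Hence $y_i\le\beta+O(\delta)$ throughout.

For small $\delta$, every down step is followed by an up step, and the pair lowers $y$ by $1+O(\delta)$. Consequently the counter $m_i$ visits each value a bounded number of times, and $m_n\gtrsim n$. The first two steps are up and down. So $\hat\omega_1\ge1$, and $\hat\omega_m=0$ for $m\le0$.

**The digit equation.** The quantity $y_i\beta^{-m_i}$ is unchanged by an up step and falls by $\beta^{-m_i}$ at a down step, in each case with error $O(\delta\beta^{-m_i})$. These errors sum to $O(\delta)$. Telescoping gives
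$$\Big|1-\sum_m\hat\omega_m\beta^{-m}\Big|\lesssim\delta+e^{-cn}.$$
The polynomial $x\mapsto\sum_m\hat\omega_mx^m$ has derivative at least one on $[0,\infty)$. Thus $|\hat\beta^{-1}-\beta^{-1}|\lesssim\delta+e^{-cn}$, which proves the proposition. ∎

**Proof of Corollary 1.** The potential-outcome curves still satisfy (1). Let $\pi_j$ and $\mu_j$ be the true nuisance functions. Given the training sample, the bias of $\hat S_j(t)$ is
$$E\big[(\hat\pi_j-\pi_j)(\hat\mu_j-\mu_j)/\hat\pi_j\big],$$
which is $O_p(\alpha_n\rho_n)$ uniformly in $t$. Each summand of $\hat S_j$ is a difference of bounded functions that are monotone in $t$. Such classes have polynomial bracketing numbers, so the sampling error is uniformly $O_p(n^{-1/2})$. Apply Proposition 1. ∎

## Appendix D: Proof of Proposition 2

### Upper Bound

Write $k=k_n$. Outside an event of exponentially small probability, each cohort in each fold keeps a fixed positive multiple of $n$ patients at risk until $\bar t$. Stop the Kaplan–Meier martingale when this fails. Its standard representation (Fleming and Harrington 2005, Section 3.2) then gives, outside that event,
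$$\hat S_j-S_j=-S_j\mathcal M_j,\qquad d\langle\mathcal M_j\rangle\lesssim n^{-1}d\Lambda, \tag{16}$$
where $\mathcal M_j$ is a square-integrable martingale.

By Doob's inequality on fold one and the choice of pilot, $\max_j\|\tilde S_j-S_j\|_\infty=O_p(n^{-1/2})$ uniformly over $\mathcal P_n$. Condition on fold one, and assume this maximum is at most an arbitrary fixed multiple of $n^{-1/2}$.

**Step 1: The pilot.** Since $\tilde L(v)\le e^{-v/M}$ and the curves are bounded away from zero, $\tilde\theta$ and $\tilde B$ are bounded. Let $\Psi=\tilde L^{-1}\circ L$. Both transforms are entire and uniformly bounded on compact sets, and their derivatives are bounded away from zero on real compact sets. Hence $\Psi$ is analytic and uniformly bounded on a fixed complex neighborhood of $[0,V+1]$.

Cohorts 3 and 1 give
$$\Psi(\Lambda)=\tilde\Lambda+O(n^{-1/2}),\qquad\Psi(\theta\Lambda)=\tilde\theta\tilde\Lambda+O(n^{-1/2}).$$
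Thus $\Xi(u)=\Psi(\theta u)-\tilde\theta\Psi(u)$ is $O(n^{-1/2})$ on $[0,B]$. Approximate $\Xi$ to within $n^{-1/2}$ in $C^2$ by a polynomial of degree $O(\log n)$, and apply the derivative inequality twice. This gives
$$\|\Xi\|_{C^2[0,B]}\lesssim\xi:=n^{-1/2}\log^4n.$$
Since $\Xi'(0)=(\theta-\tilde\theta)\Psi'(0)$ and $\Psi'(0)\ge M^{-2}$, we have $|\theta-\tilde\theta|\lesssim\xi$.

The bound on $\Xi''$ now reads $\theta\Psi''(\theta u)-\Psi''(u)=O(\xi)$. As $\theta$ is bounded away from one, taking suprema shows that $\Psi''=O(\xi)$ on $[0,V]$. Also $\Psi(0)=0$ and $\Psi(1)=1+O(n^{-1/2})$. Therefore $\Psi$ is within $O(\xi)$ of the identity in $C^2[0,V]$. In particular $|\tilde V-V|\lesssim\xi$, and
$$|\theta-\tilde\theta|+\|\Lambda-\tilde\Lambda\|_\infty+\|L-\tilde L\|_{C^1[0,V\vee\tilde V]}\lesssim\xi. \tag{17}$$
The pair $(\tilde\theta,\tilde B)$ is within $O(n^{-1/4})$ of $(\theta_0,B_0)$. Lemma 2 and (6) give
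$$\|w_j\|_2^2\lesssim k^{1-d},\qquad\|w_j\|_{C^1}\le k^{O(1)}. \tag{18}$$

**Step 2: Bias.** Let $D_j$ be $\hat D_j$ with $S_j$ in place of $\hat S_j$, and put $\psi=(L-\tilde L)/\tilde L'$. Taylor's theorem and (17) give
$$D_j=\psi(\tilde H_j\circ\tilde\Lambda)+H_j\circ\Lambda-\tilde H_j\circ\tilde\Lambda+O(\xi^2).$$
For $j=1,2$, $t\ge a_j$ and $u=\tilde\Lambda(t)$, the error in $\tilde\Lambda$ cancels in the contrast:
$$D_j(t)-\tilde\theta D_3(t)=(\theta-\tilde\theta)(u-b_j)+\psi(\tilde H_j(u))-\tilde\theta\psi(u)+O(\xi^2). \tag{19}$$

The Taylor polynomial of $L-\tilde L$ of degree $\lfloor k/2\rfloor$ has error $e^{O(k)}/\lfloor k/2\rfloor!=O(1/n)$. The analytic function $1/\tilde L'$ has an approximation of the same degree with error $O(e^{-ck})$. By (17), the product $P\in\Pi_k$ of these two polynomials satisfies $\|\psi-P\|_\infty\lesssim n^{-1}+\xi e^{-ck}$.

Replace $\psi$ by $P$ in (19). The explicit terms then have derivative
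$$\theta-\tilde\theta+\tilde\theta\{P'(\tilde H_j(u))-P'(u)\}$$
in $u$. By (6), they contribute exactly $\theta-\tilde\theta$ to the correction in Algorithm 2. By integration by parts and (18), the remainder contributes at most $k^{O(1)}(\xi^2+\xi e^{-ck})$. This is $o(n^{-1/2})$, since $e^{-ck}$ decays faster than any power of $\log n$.

**Step 3: Sampling error.** By (16), $\hat D_l-D_l=-h_l\mathcal M_l$, where $h_l=S_l/\tilde L'(\tilde H_l\circ\tilde\Lambda)$. This function is bounded and continuous, with $|dh_l|\lesssim d\Lambda+d\tilde\Lambda$. With all integrals over $(a_j,\bar t]$,
$$\int w_j(\tilde\Lambda)\,d(h_l\mathcal M_l)=\int w_j(\tilde\Lambda)h_l\,d\mathcal M_l+\int w_j(\tilde\Lambda)\mathcal M_l\,dh_l.$$
The martingale isometry and Cauchy–Schwarz bound the conditional second moment by a constant times
$$\frac1n\int w_j(\tilde\Lambda)^2(d\Lambda+d\tilde\Lambda)\lesssim\frac{\|w_j\|_2^2+k^{O(1)}\xi}n\lesssim\frac{k^{1-d}}n.$$
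The first inequality integrates by parts against $\Lambda-\tilde\Lambda$. Thus $\hat\theta-\theta=O_p(\varepsilon_n)$ uniformly, which proves (a). ∎

### Lower Bound

Now put $k=\lfloor\log n/(4\log\log n)\rfloor$, and evaluate $H_j$, $V$ and $I_k$ at $(\theta_0,B_0)$. Let $\zeta=c_0(nI_k)^{-1/2}$ for a small constant $c_0$. By Lemma 2, $\zeta\lesssim\sqrt{k/n}$. We construct two models whose values of $\tau$ differ by $\zeta$.

**Step 1: Two risk distributions.** Let $G_0$ be uniform on $\mathcal Z=[M^{-1/2},M^{1/2}]$, with transform $L_0$. Take any smooth, strictly increasing $\Lambda_0$ with $\Lambda_0(0)=0$, $\Lambda_0(a)=1$ and $\Lambda_0(\bar t)=B_0$.

Let $f$ minimize (5), with $f(0)=0$, and put $\psi(v)=\int_0^vf$. By (12), $\psi$ and its first two derivatives are at most $k^{O(1)}$ on $[0,V+k^{-2}]$. Its coefficients are at most $e^{O(k)}$. The entire function $\Phi=L_0'\psi$ satisfies $\Phi(0)=0$ and, by Leibniz's rule,
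$$|\Phi^{(i)}(0)|\le e^{O(k)}(i+1)^{k+1}M^i.$$
Let $g\in\Pi_{3k}$ be determined by
$$\int_{\mathcal Z}(-z)^ig(z)\,dz=\Phi^{(i)}(0),\qquad0\le i\le3k.$$
The orthonormal Legendre polynomials on $\mathcal Z$ of degree at most $3k$ have coefficients at most $e^{O(k)}$. Expanding $g$ in them gives $\|g\|_\infty\le e^{O(k)}k^k\le n^{1/4+o(1)}$. Since $\int_{\mathcal Z}g=0$ and $\zeta\|g\|_\infty\to0$, the measure $dG_1=dG_0+\zeta g\,dz$ is a probability law on $\mathcal Z$ for large $n$. Call its transform $L_1$.

The Taylor coefficients of $\int_{\mathcal Z}e^{-zv}g(z)\,dz-\Phi(v)$ vanish through order $3k$. For $i>3k$ they are at most $e^{O(i)}i^{-2i/3}$. Hence this difference is $O(e^{-k})$ in $C^1[0,V+1]$. Because $\zeta k^{O(1)}=o(e^{-k})$, the increasing diffeomorphism $\Psi=L_0^{-1}\circ L_1$ satisfies
$$\Psi(v)=v+\zeta\psi(v)+O(\zeta e^{-k})\quad\text{in }C^1[0,V+k^{-2}]. \tag{20}$$

**Step 2: Two sets of survival curves.** Model 0 is $(\theta_0,\Lambda_0,G_0)$. Model 1 is $(\theta_1,\Lambda_1,G_1)$, where $\theta_1=\theta_0e^\zeta$ and $\Lambda_1=\Psi^{-1}\circ\Lambda_0$.

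To normalize model 1, divide $\Lambda_1$ by $\Lambda_1(a)=1+O(\zeta k^{O(1)})$ and multiply the relative risks by the same number. The survival curves do not change. For large $n$, the risks stay in $[1/M,M]$ and $(\theta_1,B_1)$ is within $n^{-1/4}$ of $(\theta_0,B_0)$.

The never-treated curves of the two models coincide. For $j=1,2$, the curve in model 1 is $L_0\circ\bar H_j\circ\Lambda_0$. Here $\bar H_j(u)=u$ for $u\le b_j$, and
$$\bar H_j(u)=\Psi\big(\Psi^{-1}(b_j)+\theta_1\{\Psi^{-1}(u)-\Psi^{-1}(b_j)\}\big),\qquad u\ge b_j.$$
By the chain rule and (20),
$$\bar H_j'(u)=\theta_0\{1+\zeta r_j(u)+O(\zeta e^{-k})\},\qquad b_j<u\le B_0.$$
Since $I_k\gtrsim1/k$ and $\bar H_j(b_j)=H_j(b_j)$,
$$\|\bar H_j'-H_j'\|_2+\|\bar H_j-H_j\|_\infty\lesssim\zeta\sqrt{I_k}.$$

In model 0, the variable $\Lambda_0(T\wedge\bar t)$ in cohort $j$ has density $|L_0'(H_j)|H_j'$ on $[0,B_0)$ and mass $L_0(H_j(B_0))$ at $B_0$. Both are bounded away from zero. Model 1 has the same expressions with $\bar H_j$. The chi-squared divergence per patient is therefore $O(\zeta^2I_k)=O(c_0^2/n)$, and independent censoring cannot increase it. For small $c_0$, the two samples without covariates are within total variation distance $1/4$.

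**Step 3: Restoring the covariates.** Partition the covariate space into $n^3$ cells of equal probability. Under hypothesis $i\in\{0,1\}$, draw the value of $e^{\eta_0}$ on each cell independently from the normalized law $G_i$. Every realization belongs to $\mathcal P_n$.

With probability at least $1-1/n$, the patients occupy distinct cells. Given such covariates, the remaining data have exactly the law in Step 2. The two mixtures are thus within total variation distance $1/4+1/n$. By the two-hypothesis testing bound, every estimator has error at least $\zeta/2$ with probability at least $(3/4-1/n)/2$ under some member of $\mathcal P_n$.

Lemma 2 gives $\zeta\gtrsim\varepsilon_n$ if $s\ne1/\beta$, and $\zeta\gtrsim\varepsilon_n/\log\log n$ if $s=1/\beta$. This proves (b). The final assertion follows because $d=1$ exactly when $s\ge1$. ∎
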